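# Sampling the Discrete Lipschitz Class on Arbitrary Search Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampling-test scheme of Jiang and Chen evaluates an optimizer on functions drawn uniformly from the discrete Lipschitz class. Their sampler requires the search space to be a path, and general methods for sampling lattice points require the Lipschitz constant $K$ to be nearly as large as the number $n$ of search points. We show that the relevant scale is the maximum degree $\Delta$ of the search space. On every connected graph and for every codomain $\{0,\dots,m\}$, the class can be sampled within total variation distance $\epsilon$ in polynomial time once $K\ge C\Delta\ln^4(n/\epsilon)$. The proof shows that nearly tight edges form small clusters, and that a little Gaussian noise then makes the class behave like a convex body. Conversely, sampling under the weaker condition $K\ge\Delta/\ln^4n$ is #BIS-hard, for every prescribed $m>K$. Unless #BIS has an efficient approximation scheme, the threshold for sampling is therefore $K=\Delta$, up to polylogarithmic factors.

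## 1 Introduction

The No-Free-Lunch theorem [1] implies that optimizers can be usefully compared only on restricted classes of functions. Jiang and Chen [2] studied the discrete Lipschitz class (DLC), whose members change by at most $K$ along each edge of a graph. To avoid the bias of a hand-picked benchmark, they proposed testing optimizers on uniform samples from the class. Their theorems on the subthreshold-seeker hold on all connected graphs, but their sampler and experiments concern paths only. This raises a question: on which search spaces can the sampling test be carried out?

Earlier work gives answers at two extremes. Real-valued Lipschitz functions form a convex body, which can be sampled in polynomial time [3]. Kannan and Vempala [4] extended this to the lattice points of polytopes containing a large ball, which covers the DLC when $K=\Omega(n\sqrt{\log n})$. Rounding down a real $(K+1)$-Lipschitz function succeeds with probability at least $e^{-n/K}$, and so covers $K=\Omega(n/\log n)$. We know of no better guarantee for general graphs, even of degree three. At the other extreme, for fixed $K$, a fixed nontrivial codomain and unrestricted degrees, approximately counting the class is #BIS-hard [5, 6]. Here #BIS is the problem of counting independent sets in bipartite graphs. Liu and Yin [7] recently approximated it in time $\exp(\tilde O(n^{1/3}))$, but no fully polynomial randomized approximation scheme (FPRAS) is known.

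Much of the work on random Lipschitz functions concerns their range [8, 9]. The result closest to our needs is due to Cohen-Alloro and Peled [10]. For real-valued functions, they bounded the probability that $k$ given edges are within a fraction $\epsilon$ of being tight by $(C(\Delta)\epsilon)^{k/C(\Delta)}$.

This study places the transition at $K=\Delta$, up to polylogarithmic factors. On bounded-degree graphs, the sufficient Lipschitz constant falls from about $n/\log n$ to $O(\log^4n)$. On the Boolean cube $\{0,1\}^d$ it falls from about $2^d/d$ to $O(d^5)$. Two ingredients may be useful elsewhere. One is an integer-valued cluster version of the estimate in [10], with linear dependence on $\Delta$. The other is a lattice analogue of the Brascamp–Lieb variance inequality [11].

Section 2 reviews the DLC and its exchange property. Section 3 bounds the clusters of nearly tight edges, and section 4 studies the class under Gaussian noise. Section 5 presents the sampler, section 6 proves hardness, and section 7 concludes.

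## 2 A brief review of DLC

**Definition 1** (DLC [2]). *Given a graph $G=(V,E)$, a set $\mathcal Y=\{0,\dots,m\}$ and an integer $K\ge1$, let*
$$\mathcal L(G)=\mathcal L(G,\mathcal Y,K):=\{f:V\to\mathcal Y \;:\; |f(u)-f(v)|\le K\text{ for all }uv\in E\}.$$

Throughout, $n=|V|\ge2$, $0<\epsilon\le1/2$, and $\Delta\ge1$ bounds the degrees. We assume $m>K$, since otherwise every function belongs to the class. Graphs may be disconnected unless stated otherwise. We write $\mu$ for the uniform distribution on $\mathcal L(G)$ and $N(v)$ for the neighborhood of $v$. Distances between distributions are in total variation. For vectors, $|x|$ is the Euclidean norm and $\Sigma x$ is the sum of the coordinates. The maximum $\vee$, the minimum $\wedge$ and the addition of scalars act coordinatewise.

**Definition 2** (Difference system). *A difference system is a nonempty set $Q\subset\mathbb Z^I$ defined by a finite integer range for every coordinate and by constraints $x_u-x_v\le c_{uv}$.*

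These are the finite $\mathrm L^\natural$-convex sets of discrete convex analysis [12], and $\mathcal L(G)$ is one of them. For $j\in\{0,1\}$, the *exchange*
$$(x,y)\mapsto\big((x-j)\vee y,\;x\wedge(y+j)\big)$$
preserves $x+y$ and maps $Q\times Q$ into itself. We combine it with the following theorem, which also implies the FKG inequality.

**Theorem 3** (Four functions theorem [13]). *Let $F_1,\dots,F_4:\mathbb Z^I\to[0,\infty)$ be finitely supported. If $F_1(z)F_2(z')\le F_3(z\vee z')F_4(z\wedge z')$ for all $z,z'$, then $\sum F_1\sum F_2\le\sum F_3\sum F_4$.*

The next two lemmas use standard arguments; compare [12, 14]. For $\sigma>0$, let $\omega(f,g):=\exp(-|f-g|^2/2\sigma^2)$.

**Lemma 4** (Exchange inequality). *Let $Q$ be a difference system and $W\subseteq I$. For $x\in\mathbb Z^W$, let $\mathrm{Ext}(x)$ count the members of $Q$ that extend $x$. For $x\in\mathbb R^I$, let $Z(x):=\sum_{f\in Q}\omega(f,x)$. Both $F=\mathrm{Ext}$ and $F=Z$ satisfy*
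$$F(x)F(y)\le F((x-j)\vee y)\,F(x\wedge(y+j)),\qquad j\in\{0,1\}.\tag{1}$$

*Proof.* In both cases $F(x)=\sum_zJ(z,x)$, where $J$ satisfies (1) in the joint variable $(z,x)$. For the Gaussian factor this follows from
$$(a\vee a'-b\vee b')^2+(a\wedge a'-b\wedge b')^2\le(a-b)^2+(a'-b')^2.$$
Apply Theorem 3 to $F_1(z)=J(z+j,x)$, $F_2(z)=J(z,y)$, $F_3(z)=J(z,(x-j)\vee y)$ and $F_4(z)=J(z+j,x\wedge(y+j))$. □

**Lemma 5** (Contraction). *Let $Q=\mathcal L(G)$, let $q\ge2$ be an integer, and put $\varphi_i(k):=\lfloor((q-2)k+m+i)/q\rfloor$. Then*
$$\prod_{i=0}^{q-1}\mathrm{Ext}(\varphi_i\circ x)\ge\mathrm{Ext}(x)^q.$$

*Proof.* Take $q-1$ copies of $x$ and one copy of $m-x$. By symmetry, the product of their $\mathrm{Ext}$ values is $\mathrm{Ext}(x)^q$, and exchanges do not decrease this product.

While two of the vectors differ by at least 2 in some coordinate, exchange them with $j=1$, placing first the one that is larger there. In every coordinate the two entries are either swapped or moved closer together. The total sum of squares strictly decreases, so the process ends. Then sort all coordinates simultaneously by exchanges with $j=0$, as in bubble sort.

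In coordinate $u$ we now have $q$ sorted integers that differ by at most 1 and sum to $(q-2)x_u+m$. They are $\varphi_0(x_u),\dots,\varphi_{q-1}(x_u)$. □

**Corollary 6.** *For any two vertices $u,v$, we have $\mu\{f(u)=f(v)\}\ge(m+1)^{-2}$.*

*Proof.* Take $W=\{u,v\}$ and $q=2$. The maps $\varphi_i$ are constant, so $\mathrm{Ext}$ attains its maximum on the diagonal. □

## 3 Nearly tight edges

Call an edge $uv$ *$R$-tight* for $f$ if $|f(u)-f(v)|>K-R$. The *$R$-cluster* of a vertex is its component in the graph of $R$-tight edges.

There can be roughly $\Delta^s$ connected sets of size $s$ through a vertex, and a union bound over them would cost an extra power of $\Delta$. We avoid this by recovering the set from the relative order of the function values.

**Theorem 7** (Small clusters). *For every vertex $v$ and all integers $R\ge1$ and $s\ge2$,*
$$\mu\{\text{the $R$-cluster of $v$ has at least $s$ vertices}\}\le\left(\frac{2^{16}\Delta R}{K}\right)^{s/2}.$$

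*Proof.* We may assume $K>2^{16}\Delta R$. Put $q:=8\Delta$ and $w:=\lfloor K/q\rfloor-1\ge K/(16\Delta)$.

Let $S\ni v$ have size $s$. Say that a function *exposes $S$ with margin $c$* if $S$ can be ordered, starting with $v$, as follows. Every later vertex $u$ has an earlier neighbor $p$ such that the value at $u$ is at least $c$ above all values on $N(p)\setminus S$, or at least $c$ below all of them. Let $\mathcal E_S$ be the set of $f\in\mathcal L(G)$ that expose $S$ with margin 1.

*Step 1: a function exposes at most $8^s$ sets.* Suppose that $f\in\mathcal E_S$. Start a list with $v$ and process its entries $p$ in turn. First append the unlisted neighbors of $p$ that lie strictly above all of $N(p)\setminus S$. Then append the unlisted neighbors that lie strictly below all of it. Use a fixed order within each batch.

Only vertices of $S$ are appended. By induction along the exposing order, all of $S$ is eventually listed. Each batch consists of the unlisted neighbors above or below some level, so it is determined by $f$, the current list and its size. Thus $S$ is determined by $f$ and $2s$ nonnegative integers with sum $s-1$. Hence
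$$\sum_S|\mathcal E_S|\le8^s|\mathcal L(G)|.\tag{2}$$

*Step 2: spreading.* If the cluster of $v$ has at least $s$ vertices, grow a set $S$ from $\{v\}$ as follows, breaking ties by a fixed rule. Choose a tight edge from some $p\in S$ to a vertex outside $S$. If that vertex is higher than $p$, add the highest vertex of $N(p)\setminus S$ and give it the sign $+$. Otherwise add the lowest and give it the sign $-$. The added vertex is also joined to $p$ by a tight edge. Stop at size $s$, and give $v$ the sign $+$. Let $\mathcal A_S$ be the set of $f$ that produce $S$.

Move the value at each $u\in S$ in the direction of its sign, by any amount in $\{2,\dots,w+1\}$. This turns $f\in\mathcal A_S$ into $w^s$ distinct members of $\mathcal B_S$, where $\mathcal B_S$ consists of all integer functions on $V$ that

- restrict to a member of $\mathcal L(G-S)$,
- take values in $[-w-1,m+w+1]$ on $S$,
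- change by at most $K+2w+2$ along edges meeting $S$, and
- expose $S$ with margin 2.

We count the $f\in\mathcal A_S$ that lead to a given member of $\mathcal B_S$. Every vertex of $S$ is an end of a tight edge. So some $U\subseteq S$ with $|U|\ge s/2$ consists entirely of upper ends or entirely of lower ends. There are at most $2^{s+1}$ choices for $U$ and its type. By symmetry, consider upper ends.

Outside $S$ the function $f$ is known. Record its values on $S\setminus U$, with at most $2w$ choices each. For $u\in U$, record $d_u:=f(u)-\min_{N(u)}f\in\{K-R+1,\dots,K\}$.

These data determine $f$. Suppose that $f'$ has the same data and $f(u)<f'(u)$ somewhere, and choose such a $u$ with $f(u)$ minimal. Then $u\in U$, and its $f$-lowest neighbor $p$ satisfies
$$f(p)=f(u)-d_u<f'(u)-d_u\le f'(p).$$
Since $d_u>0$, this contradicts minimality. As $R\le2w$, we obtain
$$|\mathcal A_S|\le w^{-s}\,2^{s+1}(2wR)^{s/2}|\mathcal B_S|=2(8R/w)^{s/2}|\mathcal B_S|.\tag{3}$$

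*Step 3: contracting back into the class.* Let $W$ consist of $S$ and its neighbors, so that $|W|\le2\Delta s$. For $x\in\mathbb Z^W$, let $\mathrm{Ext}(x)$ count the members of $\mathcal L(G-S)$ that agree with $x$ on $W\setminus S$. If $X$ is the set of restrictions of $\mathcal B_S$ to $W$, then $|\mathcal B_S|=\sum_{x\in X}\mathrm{Ext}(x)$.

The nondecreasing maps $\varphi_i$ of Lemma 5 have three properties.

- They send $[-w-1,m+w+1]$ into $\mathcal Y$, since $(q-2)(w+1)\le m$.
- They reduce differences of at most $K+2w+2$ to at most $\lceil(1-2/q)(1+2/q)K\rceil\le K$.
- They satisfy $\varphi_i(k+2)>\varphi_i(k)$.

Consequently, for $x\in X$, the vector $\varphi_i\circ x$ has $\mathrm{Ext}(\varphi_i\circ x)$ extensions in $\mathcal E_S$. Let $M_i(x)$ count the $x'\in\mathbb Z^W$ with $\varphi_i\circ x'=\varphi_i\circ x$. Then, for every $i$,
$$|\mathcal E_S|\ge\sum_{x\in X}\mathrm{Ext}(\varphi_i\circ x)/M_i(x).$$

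The fibers of $\varphi_i$ have size at most 2. For fixed $k$, the equality $\varphi_i(k)=\varphi_i(k+1)$ holds for exactly two values of $i$. Hence $\prod_iM_i(x)\le2^{4|W|}\le2^{qs}$. Average the last display over $i$ and apply the arithmetic–geometric mean inequality, together with Lemma 5 for $G-S$. This gives
$$|\mathcal E_S|\ge2^{-s}|\mathcal B_S|.\tag{4}$$

By (2)–(4), the probability is at most $2\cdot16^s(128\Delta R/K)^{s/2}\le(2^{16}\Delta R/K)^{s/2}$. □

## 4 DLC and Gaussian smoothing

### 4.1 A variance inequality

Restricting a Gaussian to a convex set does not increase its covariance [11]. This fails on a lattice: a narrow Gaussian centered halfway between two integers has variance about $1/4$. For a difference system of small dimension and a wide Gaussian, we show that the failure is exponentially small. The positivity step uses Sheffield's cluster swapping [15].

**Lemma 8** (Lattice variance inequality). *Let $Q$ be a difference system with at most $s$ coordinates, each ranging over an interval of length at most $D$. Let $g$ be any real vector, and draw $x\in Q$ with probability proportional to $\omega(x,g)$. If $r\ge1$ is an integer and $\sigma^2\ge60rsD$, then*
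$$\mathrm{Cov}(x)\preceq\sigma^2(1+D4^{-r})\,\mathrm{Id}.$$

*Proof.* By the FKG inequality, the covariance matrix has nonnegative entries. It therefore suffices to bound each row sum $\mathrm{Cov}(x_v,\Sigma x)$. Translate $Q$ into $[0,D]^I$. For complex $t$, put
$$A(t):=\sum_{x\in Q}\omega(x,g)e^{t\Sigma x/\sigma^2},\qquad F(t):=t-\frac1{A(t)}\sum_{x\in Q}x_v\,\omega(x,g)e^{t\Sigma x/\sigma^2}.$$
Then $F'(0)=1-\mathrm{Cov}(x_v,\Sigma x)/\sigma^2$, so we must show that $F'(0)\ge-D4^{-r}$.

Let $P(t):=F(t+1)-F(t)$. Since $\omega(x+1,g)e^{\Sigma(x+1)/\sigma^2}$ is a constant multiple of $\omega(x,g)$, there is $c>0$ with
$$A(t)A(t+1)P(t)=c\sum_{x\in Q-1,\;y\in Q}(y_v-x_v)\,\omega(x,g)\omega(y,g)\,e^{t(\Sigma(x+1)+\Sigma y)/\sigma^2}.\tag{5}$$

Group the pairs according to $a=x\wedge y$ and $b=x\vee y$. Within a group only the factor $y_v-x_v$ varies. A pair is specified by the set $U\subseteq\{u:a_u<b_u\}$ on which $y$ takes the larger value. We determine which sets $U$ are admissible.

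Both $a$ and $b$ obey every difference constraint $x_u-x_{u'}\le c_{uu'}$. If $b_u-a_{u'}\le c_{uu'}$, this constraint does not restrict $U$. Otherwise it says exactly that $U$ contains both or neither of $u,u'$. The range constraints always allow $u\in U$, because the range of $x_u$ is that of $y_u$ shifted down by one. They can only force $u\in U$.

Thus the admissible sets are the unions of blocks of a partition that include certain compulsory blocks. If $a_v<b_v$, at least half of them contain $v$. Every group therefore has a nonnegative sum, and (5) has the form $\sum_{k=0}^{2sD}c_ke^{tk/\sigma^2}$ with all $c_k\ge0$. In particular, $P(0)\ge0$.

For $|t|\le6r$ we have $|t\Sigma x/\sigma^2|\le0.1$ on $Q$. Hence
$$|A(t)|\ge(2-e^{0.1})A(0)\ge0.89A(0),\qquad|F(t)-t|\le2D.$$
Using $c_k\ge0$ and $A(1)\le e^{0.1}A(0)$, we also get
$$|P(t)|\le e^{0.3}\,0.89^{-2}P(0)\le2P(0)\qquad\text{for }|t|\le5r.$$

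Interpolate $F$ at $0,1,\dots,r$ and differentiate Newton's formula at 0. The $k$-th forward difference of $P$ is a value of $P^{(k)}$, so for some $\xi_k,\xi\in[0,r]$,
$$F'(0)=P(0)+\sum_{k=1}^{r-1}\frac{(-1)^k}{k+1}P^{(k)}(\xi_k)+\frac{(-1)^r}{r+1}F^{(r+1)}(\xi).$$
Cauchy's estimate on circles of radius $4r$ gives $|P^{(k)}(\xi_k)|\le2\cdot4^{-k}P(0)$. It also bounds the last term by $2D\,r!/(4r)^{r+1}\le D4^{-r}$. Therefore $F'(0)\ge\frac23P(0)-D4^{-r}\ge-D4^{-r}$. □

### 4.2 Good points

For the rest of this section and in section 5.1, let
$$\Lambda:=\lceil nm/\epsilon\rceil,\quad\ell:=\lceil\ln\Lambda\rceil,\quad R:=10^9\ell^3,\quad\sigma^2:=\frac{R^2}{200\ell},\quad s:=\Big\lceil\frac{200\ell}{\ln\ell}\Big\rceil,$$
and assume that
$$K\ge10^{15}\Delta\ell^4.\tag{6}$$
In particular, $\Lambda>10^{15}$, $s\le100\ell$ and $nm^2\le\Lambda^2$.

For $g\in\mathbb R^V$, let $\mu_g$ be the distribution on $\mathcal L(G)$ proportional to $\omega(\cdot,g)$, and let $Z(g)$ be its normalizing constant. The potential $\Phi:=-\sigma^2\ln Z$ satisfies
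$$\nabla\Phi(g)=g-E_{\mu_g}[f],\qquad\nabla^2\Phi(g)=\mathrm{Id}-\mathrm{Cov}_{\mu_g}(f)/\sigma^2.$$

**Definition 9** (Good point). *Let $\Gamma(g)$ be the graph on $V$ formed by the edges $uv\in E$ with $|g_u-g_v|>K-2R-2$. The point $g$ is good if*

1. *$\mu_g\{\|f-g\|_\infty>R\}\le\Lambda^{-40}$, and*
2. *every component of $\Gamma(g)$ has fewer than $s$ vertices.*

On $\mathrm{Box}(g):=\{f:\|f-g\|_\infty\le R+1\}$, the constraints of edges outside $\Gamma(g)$ hold automatically. So $\mathcal L(G)\cap\mathrm{Box}(g)$, when nonempty, is a product of difference systems, one for each component of $\Gamma(g)$.

**Lemma 10.** *Let $g=f+\sigma\xi$, where $f\sim\mu$ and $\xi$ is an independent standard Gaussian vector. Then $g$ is good except with probability at most $\Lambda^{-58}$.*

*Proof.* We have $\mathrm{Prob}\{\|f-g\|_\infty>R\}\le2ne^{-100\ell}\le\Lambda^{-99}$. The conditional law of $f$ given $g$ is $\mu_g$. By Markov's inequality, condition 1 fails with probability at most $\Lambda^{-59}$.

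If $\|f-g\|_\infty\le R$, every edge of $\Gamma(g)$ is $(4R+2)$-tight for $f$. By Theorem 7 and (6), such edges form a cluster of size at least $s$ with probability at most $n\ell^{-s/2}\le\Lambda^{-99}$. □

The segment between two good points need not consist of good points. The exchange inequality lets us work near its endpoints only.

**Lemma 11** (Near monotonicity). *If $g$ and $g'$ are good and $\|g-g'\|_\infty\le m$, then*
$$\langle\nabla\Phi(g)-\nabla\Phi(g'),\,g-g'\rangle\ge-2\Lambda^{-24}.$$

*Proof.* First let $y$ be any point with $\|y-g\|_\infty\le1$. Repeat the proof of Lemma 4 for the ordered pair $(y,g)$ and $j=1$, multiplying $F_1$ and $F_3$ by the indicator of the increasing set $\{z:\max_u(z_u-g_u)>R\}$. Since $(y-1)\vee g=g$ and $y\wedge(g+1)=y$, this gives
$$\mu_y\{\max_u(f_u-g_u)>R+1\}\le\mu_g\{\max_u(f_u-g_u)>R\}.$$
Downward deviations are symmetric, so $\mu_y(\mathrm{Box}(g))\ge1-2\Lambda^{-40}$.

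Conditioned on $\mathrm{Box}(g)$, the law $\mu_y$ is a product. Lemma 8 applies to each factor with $D=2R+2$ and $r=20\ell$. The variance of a linear function is at most its mean square deviation from its conditional mean. Hence
$$\mathrm{Cov}_{\mu_y}(f)\preceq\big(\sigma^2(1+D4^{-r})+2\Lambda^{-40}nm^2\big)\mathrm{Id},$$
and so $\nabla^2\Phi(y)\succeq-\Lambda^{-25}\mathrm{Id}$.

Put $\psi(x):=\Phi(g+x)-\Phi(g)-\langle\nabla\Phi(g),x\rangle$. We have shown that $\psi(x)\ge-n\Lambda^{-25}/2$ whenever $\|x\|_\infty\le1$. Applying (1) to the points $g+x$ and $g$, in the appropriate order, gives
$$\begin{aligned}
\psi(x)&\ge\psi(x\vee0)+\psi(x\wedge0),\\
\psi(x)&\ge\psi((x-1)\vee0)+\psi(x\wedge1),\\
\psi(x)&\ge\psi(x\vee(-1))+\psi((x+1)\wedge0).
\end{aligned}$$
The first inequality separates the positive and negative parts of $x$. The other two remove layers of height one from these parts. Thus $g'-g$ splits into at most $2m$ vectors of sup norm at most 1, and $\psi(g'-g)\ge-nm\Lambda^{-25}\ge-\Lambda^{-24}$. Add the same inequality with $g$ and $g'$ interchanged. □

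## 5 Sampling-test scheme on general graphs

### 5.1 Refreshing a sample

We first turn one sample into a nearly independent one. The procedure alternates between $f$ and a noisy copy $g$, as the proximal sampler of Lee, Shen and Tian [16] does. The analysis uses the synchronous coupling familiar from Langevin algorithms [17]. We count real operations and the generation of uniform and Gaussian variables at unit cost.

Set $\beta:=\Lambda^{-4}$, $\theta:=1-\beta$, $h:=\Lambda^{-25}$ and $T:=\Lambda^{30}$. Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors.

**Algorithm 1** (Refresh). On input $G$ and $f_0$:

1. Set $g_0\leftarrow\theta f_0+\sigma\sqrt\theta\,\xi_0$.
2. For $t=1,\dots,T$:
   - If $\Gamma(g_{t-1})$ has a component of size at least $s$, or $\mathcal L(G)\cap\mathrm{Box}(g_{t-1})$ is empty, return the zero function.
   - Draw $f_t$ from $\mu_{g_{t-1}}$ conditioned on $\mathrm{Box}(g_{t-1})$, by enumeration in each component.
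   - Set $g_t\leftarrow(1-h)g_{t-1}+h\theta f_t+\sigma\sqrt{\theta(2h-h^2)}\,\xi_t$.
3. Return $f_T$.

A component has at most $(2R+3)^s=e^{O(\ell)}$ assignments, so the running time is $\Lambda^{O(1)}$.

Let $\nu_G$ be the distribution on $\mathcal L(G)$ proportional to $\exp(-\beta|f|^2/2\sigma^2)$. These weights lie in $[1-\Lambda^{-2},1]$, so $\nu_G$ is within $\Lambda^{-2}$ of uniform.

**Lemma 12.** *If $f_0\sim\nu_G$, the joint law of the input and output of Algorithm 1 is within $\Lambda^{-7}$ of $\nu_G\otimes\nu_G$.*

*Proof.* Consider first the ideal procedure, which never stops early and draws $f_t$ from $\mu_{g_{t-1}}$ itself. Let $\pi$ be the law on $\mathcal L(G)\times\mathbb R^V$ with density proportional to
$$\omega(f,g)\exp\big(-\beta|g|^2/2\theta\sigma^2\big).$$
Under $\pi$, the conditional law of $f$ given $g$ is $\mu_g$. Completing the square shows that $f\sim\nu_G$, and that $g-\theta f$ is an independent centered Gaussian with covariance $\theta\sigma^2\mathrm{Id}$. Both updates therefore preserve $\pi$, and $(f_t,g_t)\sim\pi$ for all $t$.

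By Jensen's inequality, the density of $\pi$ relative to the joint law in Lemma 10 is at most $\exp(2\beta nm^2)\le2$. Hence each $g_t$ is good except with probability at most $\Lambda^{-40}$. At a good point, conditioning on the box changes the draw by at most $\Lambda^{-40}$. The ideal and actual procedures can thus be coupled to agree except with probability $2T\Lambda^{-40}=2\Lambda^{-10}$.

Run a second ideal copy $(f_t',g_t')$ from an independent $f_0'\sim\nu_G$. Use the same $\xi_t$, but independent randomness for the discrete draws. This copy is independent of $f_0$. The difference $z_t:=g_t-g_t'$ satisfies
$$z_0=\theta(f_0-f_0'),\qquad z_{t+1}=(1-h)z_t+h\theta(f_{t+1}-f_{t+1}').$$
So $\|z_t\|_\infty\le m$ at all times, and $|z_{t+1}-z_t|^2\le4h^2\Lambda^2$. Given the past, the mean of $z_{t+1}-z_t$ is
$$-h\big(\beta z_t+\theta(\nabla\Phi(g_t)-\nabla\Phi(g_t'))\big).$$

The inner product $\langle z_t,\nabla\Phi(g_t)-\nabla\Phi(g_t')\rangle$ is always at least $-nm^2$. By Lemma 11, it is at least $-2\Lambda^{-24}$ when both points are good. Therefore
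$$E|z_{t+1}|^2\le(1-2h\beta)E|z_t|^2+2h(2\Lambda^{-24}+2\Lambda^{-38})+4h^2\Lambda^2.$$
The last two terms sum to at most $6h\Lambda^{-23}$. Iterating gives
$$E|z_{T-1}|^2\le\Lambda^2e^{-\Lambda}+3\Lambda^{-19}\le\Lambda^{-18}.$$

Finally, $\ln(\mu_g/\mu_{g'})$ varies by at most $m\|g-g'\|_1/\sigma^2\le\Lambda|g-g'|$ over $\mathcal L(G)$. This also bounds the distance between $\mu_g$ and $\mu_{g'}$. So $(f_0,f_T)$ is within $\Lambda^{-8}$ of $(f_0,f_T')$, whose law is $\nu_G\otimes\nu_G$. □

### 5.2 An almost uniform sampler for DLC

Like the path sampler of [2], our sampler accepts and rejects. It imposes one edge at a time and refreshes the function after a rejection. Let $e_1,e_2,\dots$ be the edges of $G$, and let $G_i:=(V,\{e_1,\dots,e_i\})$.

**Algorithm 2** (DLC sampler).

1. Draw $f$ uniformly from $\mathcal Y^V$.
2. For $i=1,\dots,|E|$: while $f$ violates the constraint of $e_i$, replace $f$ by $\mathrm{Refresh}(G_{i-1},f)$. If $\Lambda^3$ candidates fail for one edge, return the zero function.
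3. Return $f$.

**Theorem 13** (Sampling the DLC). *There is an absolute constant $C$ with the following property. Let $G$ be connected, with $n$ vertices and maximum degree $\Delta$, and let $m$ be arbitrary. If*
$$K\ge C\Delta\ln^4(n/\epsilon),$$
*then $\mathcal L(G,\mathcal Y,K)$ can be sampled within distance $\epsilon$ of uniform in time polynomial in $n$, $K$, $\log m$ and $1/\epsilon$. The polynomial does not depend on $\Delta$.*

*Proof.* First assume (6), which then holds for every $G_i$. Suppose that stage $i$ starts with $f\sim\nu_{G_{i-1}}$, and extend its list of candidates to length $\Lambda^3$ by further refreshing. By Lemma 12, the list can be coupled step by step with independent draws from $\nu_{G_{i-1}}$, with total failure probability at most $\Lambda^{-4}$.

By Corollary 6, each independent draw satisfies the constraint of $e_i$ with probability at least $(m+1)^{-2}/2\ge\Lambda^{-2}$. The first draw that does so has law $\nu_{G_i}$. Each stage thus adds an error of at most $\Lambda^{-4}+e^{-\Lambda}$. Including the comparisons with the uniform law at the start and the end, the total error is at most
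$$2\Lambda^{-2}+n^2(\Lambda^{-4}+e^{-\Lambda})\le\epsilon.$$
The running time is $\Lambda^{O(1)}$.

Next we reduce to $m\le2nK$. Since $G$ is connected, every Lipschitz function has spread $\rho:=\max f-\min f\le nK$. It has $m-\rho+1$ translates with values in $\mathcal Y$. For $m>2nK$, the ratio
$$a(\rho):=\frac{m-\rho+1}{2nK-\rho+1}$$
is increasing, and $a(nK)\le2a(0)$. Sample with codomain $\{0,\dots,2nK\}$, accept with probability $a(\rho)/a(nK)\ge1/2$, and output a uniformly chosen translate with values in $\mathcal Y$. Exact samples would give an exactly uniform output. So $\lceil\log_2(2/\epsilon)\rceil$ trials, each of accuracy $\epsilon^2/8$, suffice.

After this reduction, $\ell=O(\ln(n/\epsilon)+\ln(K/\Delta))$, because $\Delta<n$. The hypothesis therefore implies (6) when $C$ is large enough. □

Hoeffding's inequality [18] now extends the guarantee of the sampling test to these search spaces.

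**Corollary 14** (Sampling test). *Suppose that $K\ge C\Delta\ln^4(2n/\epsilon)$ and $G$ is connected. For any property of functions, its frequency among $\lceil2\ln(2/\delta)/\epsilon^2\rceil$ independent samples of accuracy $\epsilon/2$ is within $\epsilon$ of its proportion in the DLC, with probability at least $1-\delta$.*

## 6 Hardness below the threshold

We now show that the factor $\Delta$ in Theorem 13 is necessary up to polylogarithmic factors, whatever the codomain. The reduction passes through the Widom–Rowlinson model, as in [5]. The additional work is to keep the degree close to $K$ and to handle every $m>K$.

**Lemma 15.** *Let $B$ be a bipartite graph with $n_0$ vertices, maximum degree at most 6, and $i(B)$ independent sets. Let $m>K\ge1$ and $\ell:=\lceil\ln(n_0K/\epsilon)\rceil$. In time polynomial in $n_0$, $K$, $\log m$ and $1/\epsilon$, one can construct a number $Z_0$ and a connected graph $G$ with at least $n_0K$ vertices and maximum degree $O(K\ell^3)$ such that*
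$$e^{-\epsilon}\le\frac{|\mathcal L(G,\mathcal Y,K)|}{Z_0\,i(B)}\le e^{\epsilon}.$$

*Proof. Step 1: a window of $K+2$ values.* Given a graph $H$, replace each vertex $x$ by a clique $Q_x$ of size $k_x$, and join adjacent cliques completely. Consider Lipschitz functions with values in a fixed window of $K+2$ consecutive integers.

Call a clique *positive* if it uses the top value, *negative* if it uses the bottom value, and *vacant* otherwise. No clique has both signs, and the only other constraint is that adjacent cliques do not have opposite signs. The number of functions is therefore $K^{\sum k_x}Z_H$, where
$$Z_H:=\sum_{U\subseteq V(H)}2^{c(U)}\prod_{x\in U}\lambda_x,\qquad\lambda_x:=(1+1/K)^{k_x}-1.$$
Here $U$ is the set of nonvacant vertices and $c(U)$ is the number of components of $H[U]$.

Let $\lambda:=(1+1/K)^K-1\in[1,2)$. We choose numbers $y_j=(1+1/K)^{-k_j}$, for $1\le j\le d$, such that
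$$\frac{\lambda}{\prod_j(1+y_j)}=1+\rho,\qquad0\le\rho<\frac{\epsilon}{8n_0}.$$
To do so, repeatedly take the largest such $y_j$ that does not exceed the current $\rho$. It is at least $\rho/2$, so $\rho$ at least halves. Thus $d=O(\ell)$ and $k_j=O(K\ell)$.

Build $H$ from $B$ as follows, placing isolated vertices of $B$ on its left side.

- Each left vertex $a$ is *light*, with size $K$.
- For each $a$ and $j$, attach a path $a\,b_{aj}\,c_{aj}$. The vertex $c_{aj}$ is light, with size $k_j$.
- Give every light vertex a new neighbor, its *anchor*, and connect all anchors by a path.
- All vertices that are not light are *heavy*, with size $C_1K\ell$ for a large integer constant $C_1$.

The graph $H$ is connected, with $O(n_0\ell)$ edges and maximum degree $O(\ell)$. A heavy vertex $x$ has degree at most 6, so adding it to $U$ multiplies a term of $Z_H$ by at least $\lambda_x/32\ge(2^{C_1\ell}-1)/32$. Terms with a vacant heavy vertex therefore make up at most a fraction $\epsilon/8$ of $Z_H$.

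In the remaining terms all anchors have one sign, say positive. Light vertices are then positive or vacant. The positive left vertices and the negative right vertices form an arbitrary independent set of $B$. The pair $b_{aj},c_{aj}$ contributes a factor proportional to $1/y_j$ if $a$ is positive, and to $1+1/y_j$ if $a$ is vacant. So a positive left vertex has relative weight $1+\rho$, and a negative right vertex has relative weight 1. Hence $Z_H$ is within a factor $e^{\epsilon/2}$ of an explicit multiple of $i(B)$.

*Step 2: enforcing the window.* Let $t:=C_2\ell$, where the integer constant $C_2$ is large compared with $C_1$. Choose an integer $k$ with $(1+1/K)^{2k}=b^t$ for some $b\in[1.6,1.8]$. Then $Kt/5\le k\le Kt$.

For each $x\in V(H)$, add a clique $F_x$ of size $k\deg_H(x)$, called its *frame*, and join it completely to $Q_x$. For each edge $xy$ of $H$, add $t$ cliques of size $Kt$, called *links*, each joined completely to $F_x\cup F_y$. This is the graph $G$. It has the required size and degree.

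The values on $F_x$ restrict the adjacent cliques to the window
$$J_x:=[\max_{F_x}f-K,\ \min_{F_x}f+K].$$
This window contains $K+1+j_x$ integers, where $0\le j_x\le K$. Call an edge $xy$ *aligned* if $J_x=J_y\subseteq[0,m]$ and $j_x=1$.

Given $J_x$, the number of assignments to $F_x$ is at most
$$(K+1-j_x)^{|F_x|}\le K^{|F_x|}(1+1/K)^{(1-j_x)|F_x|}.$$
For $j_x=1$ it is $K^{|F_x|}(1-O(e^{-t/5}))$. For an edge $xy$, let
$$i:=\max\{0,\,|J_x\cap J_y\cap\mathcal Y|-K-1\}\le\min\{j_x,j_y\}.$$
Each of its links has at most $(i+1)(K+1)^{Kt}$ assignments, and exactly $2(K+1)^{Kt}-K^{Kt}$ if the edge is aligned.

Put $Z_1:=K^{\sum|F_x|}\big(2(K+1)^{Kt}\big)^{t|E(H)|}$. If all edges are aligned, there is one common window, with $m-K$ possible positions. The number of such functions is
$$(m-K)\,Z_1K^{\sum k_x}Z_H\,\big(1-O(|E(H)|\,t\,e^{-t/5})\big).\tag{7}$$

For general windows, the frames and links have at most $Z_1$ assignments times one factor per edge, namely
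$$\Big(b^{1-(j_x+j_y)/2}\,\frac{i+1}2\Big)^t.$$
This factor is 1 for an aligned edge. For an unaligned edge its base is at most $b/2$ if $i=0$, at most $b^{-1/2}$ if $i=1$, and at most $3/(2b)$ if $i\ge2$. In each case the base is at most $15/16$.

Fix the set of unaligned edges, and let its size be $u\ge1$. Specify the windows along a spanning tree of $H$. The first has at most $(m+1)(K+1)\le6K^2(m-K)$ choices. An aligned edge determines the next window. An unaligned edge leaves at most $(4K+1)(K+1)$ choices, since the two frames have a common neighbor.

It remains to count assignments to the cliques $Q_x$. Delete the at most $2u$ endpoints of unaligned edges. Each remaining component of $H$ has a common window of $K+2$ values, and deleting vertices does not increase $Z_H$. Each deleted clique has at most $(K+1)^{k_x+1}=K^{k_x}e^{O(\ell)}$ assignments. This gives at most $K^{\sum k_x}Z_He^{O(\ell u)}$ assignments in total, with a constant independent of $C_2$.

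Relative to the main term of (7), functions with an unaligned edge therefore contribute at most
$$\sum_{u\ge1}\big(|E(H)|\,e^{O(\ell)}(15/16)^t\big)^u.$$
For large $C_2$, both this sum and the relative error in (7) are at most $\epsilon/8$. Together with Step 1, this proves the lemma. □

**Theorem 16** (Hardness). *Fix any integers $m>K\ge1$. Suppose that $\mathcal L(G,\mathcal Y,K)$ can be sampled within distance $\epsilon$, in time polynomial in $n$, $m$ and $1/\epsilon$, on all connected graphs with $K\ge\Delta/\ln^4n$. Then #BIS has an FPRAS. The same holds if $(K,m)$ runs through a polynomially bounded sequence $(K(n_0),m(n_0))$ that is computable in polynomial time.*

*Proof.* Cai et al. [19, Corollary 3] proved that approximately counting independent sets in bipartite graphs of maximum degree 6 is #BIS-hard. Given such a graph and an accuracy $\epsilon$, add isolated vertices until $n_0$ exceeds both $1/\epsilon$ and a large constant. Each added vertex doubles the count. The graph $G$ of Lemma 15 then has $\Delta=O(K\ln^3n)$, and hence $\Delta\le K\ln^4n$.

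We count $\mathcal L(G)$ by the usual product method [20]. Delete edges one at a time until a spanning tree remains. All intermediate graphs satisfy the hypothesis, and the class on the tree is counted by dynamic programming. By Corollary 6, every ratio $|\mathcal L(G')|/|\mathcal L(G'-e)|$ is at least $(m+1)^{-2}$. Polynomially many samples therefore estimate all the ratios within relative error $\epsilon/n^2$, with probability at least $3/4$. This approximates $|\mathcal L(G)|$, and hence $i(B)$, within a factor $e^{O(\epsilon)}$. □

## 7 Conclusions

The sampling test can be run in polynomial time on any connected search space once the Lipschitz constant exceeds the maximum degree by a polylogarithmic factor. If the Lipschitz constant may fall short of the degree by such a factor, uniform sampling is #BIS-hard for every nontrivial codomain. The positive result needs no assumption on expansion, girth or dimension.

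Two limitations remain. The constants and the exponent of our sampler are far too large for experiments, and we have not shown that simple single-site updates mix rapidly under the same condition. We also have not closed the polylogarithmic gap. In particular, we do not know whether a large constant $K$ suffices on all graphs of degree three.
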